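# The Minimax Regret of Modular Safe Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

In a modular bandit problem, the user scores each arm by a function of its reward distribution. Aboutalebi, Precup and Schuster (2019) proposed this model for clinical trials, assuming that the score has an unbiased estimator with bounded differences. We determine what can be achieved when only unbiasedness is kept. For scores in $[0,1]$ that have an unbiased estimator from $m$ observations, the minimax regret with $k$ arms and $T$ rounds is, up to universal constants,
$$\min\Big\{T,\ m\sqrt{kT}+\frac{k\,m^3}{\log^2 m}\Big\}.$$
The lower bound comes from a score for which $cm^3/\log^2m$ observations cannot tell a good arm from a bad one. The upper bound comes from a concentration inequality for U-statistics that uses only the range of their mean. If bounded differences hold for large samples, the second term becomes quadratic in $m$, up to a factor $\log m$.

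## 1 Introduction

The multi-armed bandit models the sequential allocation of patients to treatments. Classically, treatments are ranked by their mean response. A clinician may also care about dispersion, or about how often several patients respond alike, and the right criterion varies between trials.

Aboutalebi, Precup and Schuster (2019) therefore treat the criterion as a separate module, a *safety value function* $v$. They call $v$ *well-behaved* if it has an unbiased estimator that moves by less than $\gamma/n$ when one of $n$ observations changes. For their algorithm BESA+ they state a regret bound $\zeta_{\Delta,\gamma}\log T+\theta_{\Delta,\gamma}$, and they ask whether better bounds exist.

A user can readily supply the range of the score and the number $m$ of observations needed to estimate it without bias. The constant $\gamma$ is less transparent, because it concerns the worst behaviour of an estimator at every sample size. We ask whether $\gamma$ can be removed from the guarantee, and what any algorithm must then pay.

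**Key contributions:** We show that bounded differences follow from unbiasedness and a bounded range, although with a very large constant. We give a policy whose regret is polynomial in $m$ and does not involve that constant. We then construct a well-behaved function on which every policy needs order $m^3/\log^2m$ patients per arm. This determines the minimax regret up to universal constants for all $m$, $k$ and $T$. Finally, we show that bounded differences for large samples reduce the additive cost to between $\gamma m^2/\log m$ and $\gamma m^2$ per arm.

## 2 Background and Notation

Let $\mathcal D$ be the set of distributions on $[0,1]$. There are $k\ge2$ arms, and arm $a$ gives independent rewards from $\phi_a\in\mathcal D$. The arm played in round $t$ is $a_t$, and $N_{a,t}$ counts the plays of $a$ up to round $t$. We write $\hat P_n$ for the empirical distribution of $n$ samples from $P$, TV for total variation distance, and $\mathrm{Ch}_M$ for the Chebyshev polynomial of degree $M$. The letters $c,C$ denote positive universal constants. Throughout, $m,T\ge2$.

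Bandits with general criteria were studied by Tran-Thanh and Yu (2014), Cassel et al. (2018) and Kock et al. (2022). These works assume an accurate estimator or a modulus of continuity in a norm in which $\hat P_n$ converges. We assume neither. Hoeffding's (1963) inequality for U-statistics uses the range of the kernel, which can exceed the range of $v$ by a factor exponential in $m$ (see Janson, 2018).

The closest earlier bounds come from quantum query complexity. Zhandry's (2012) small-range argument treats an expectation such as $\mathbb Ev(\hat P_n)$ as a polynomial in $1/n$, and in our setting bounds the plug-in bias by $O(m^3/n)$. Chailloux (2019) used small-range functions to simulate quantum algorithms for symmetric problems with cubically many samples. Huang et al. (2026) reduced this to quadratically many. We show that the exact order for general bounded polynomials is $m^3/\log^2m$.

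Our construction borrows the stored sample of the collision algorithm of Brassard et al. (1998), and the correlated Gaussian signs of Forrelation (Aaronson and Ambainis, 2015). Our index is a variant of MOSS (Audibert and Bubeck, 2009). We do not rely on the regret bounds stated for BESA+.

## 3 Measure of regret

For $v:\mathcal D\to\mathbb R$, let $\star$ maximize $v(\phi_a)$ and put $\Delta_a=v(\phi_\star)-v(\phi_a)$. The safety-aware regret is
$$\mathfrak R_T=\mathbb E\sum_{t=1}^T\Delta_{a_t}.$$
For a class $\mathcal V$ of functions, let
$$\mathfrak R_T^*(\mathcal V)=\sup_{v\in\mathcal V}\ \inf_{\text{policy}}\ \sup_{\phi_1,\dots,\phi_k}\mathfrak R_T .$$
The policy thus knows $v$, $k$ and $T$.

**Definition 3.1 (Order).** A function $v$ has *order at most $m$* if $v(P)=\mathbb E_Ph(X_1,\dots,X_m)$ for all $P\in\mathcal D$, for some bounded measurable symmetric kernel $h$. The class $\mathcal V_m$ consists of such functions with values in $[0,1]$.

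For bounded $v$, this just says that an unbiased estimator from $m$ samples exists. Indeed, the estimator can be symmetrized, and is then bounded by polarization. Orders add under multiplication. The *U-statistic* $U_n$ is the average of $h$ over the $m$-subsets of $n\ge m$ samples.

**Definition 3.2 (Sensitivity).** The class $\mathcal W_{m,\gamma}$ consists of the functions of order at most $m$ with $|v(P)-v(Q)|\le\gamma\,\mathrm{TV}(P,Q)$.

By coupling, an unbiased estimator with differences at most $\gamma/n$, for even one $n$, implies this inequality. So every well-behaved function lies in some $\mathcal V_m$ after an affine change of scale.

Remark A.3 gives two converses. Every $v\in\mathcal V_m$ is well-behaved for $n\ge m$. For $v\in\mathcal W_{m,\gamma}$, the differences of $U_n$ are at most $(\gamma+o(1))/n$.

**Example 1.** Let $\mu$ and $\sigma^2$ be the mean and variance of $P$. The score $\mu-\rho\sigma^2$ has order at most two. For odd $m$, the score $\frac12+\frac12\sin(m\arcsin(2\mu-1))$ is a polynomial of degree $m$ in $\mu$, and belongs to $\mathcal V_m$. $\square$

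## 4 Proposed Algorithm

The algorithm sees $v$ only through a sequence of estimators $e_0,e_1,\dots$. Estimator $e_r$ uses $n_r$ samples, where $n_r\le n_{r+1}\le2n_r$, and satisfies
$$\Pr\big(|e_r-v(P)|\ge\beta_r+\varepsilon\big)\le2\exp(-2^r\varepsilon^2)\qquad(P\in\mathcal D,\ \varepsilon>0).\tag{1}$$
The allowances $\beta_r$ are nonincreasing and tend to zero. Let $e_{a,r}$ be the value of $e_r$ on the first $n_r$ rewards of arm $a$.

> **Algorithm 1**
>
> **Input:** estimators satisfying (1), and $H\ge1$.
>
> 1. Put $b_r=\sqrt{2^{-r}\max\{0,\log(H2^{-r})\}}$.
> 2. In round $t$, give arm $a$ the index $\min\{e_{a,r}+\beta_r+b_r:\ n_r\le N_{a,t-1}\}$, with $\min\emptyset=\infty$.
> 3. Play an arm of largest index.

For $v\in\mathcal V_m$, define
$$\nu(n)=\frac{n}{48m^2}\exp\Big(-8\sqrt{m^3/n}\Big).$$
Let $n_r$ be the least $n$ with $\nu(n)\ge2^r$. Take $\beta_r=0$, and let $e_r$ be $U_{n_r}$ clipped to $[0,1]$.

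**Theorem 4.1.** *Let $v\in\mathcal V_m$. With $H=T$, Algorithm 1 satisfies*
$$\mathfrak R_T\le C\sum_{a:\Delta_a>0}\Big(\frac{m^2\log T}{\Delta_a}+m^3\Delta_a\Big).$$
*With $H=\max\{1,T/(km^2)\}$, it satisfies*
$$\mathfrak R_T\le C\Big(m\sqrt{kT}+\frac{km^3}{\log^2m}\Big).$$

**Theorem 4.2.** *Let $v\in\mathcal W_{m,\gamma}$. Run Algorithm 1 on $v/\gamma$ with plug-in estimates, $n_r=2^r$, $\beta_r=m^22^{-r}$ and $H=\max\{1,T/k\}$. Then $\mathfrak R_T\le C\gamma(\sqrt{kT}+km^2)$.*

Both proofs are in Appendix A. The main step uses the classical fact that sampling without replacement is a Pólya urn with a negative parameter. For positive parameters, the urn averages values of $v$. The maximum principle carries this bound to the negative parameter at a cost $\exp(2\sqrt{m^3/n})$. When $n$ is a large multiple of $m^3/\log^2m$, the cost is a small power of $m$, and the sampling error $m/\sqrt n$ absorbs it.

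## 5 Lower bounds

A *prior* is a finitely supported distribution on $\mathcal D$. Its $n$-sample law is obtained by drawing $P$ from the prior and then $n$ samples from $P$. Two priors are *$n$-close* if their $n$-sample laws are within $1/8$ in total variation.

### 5.1 A function that is hard to learn

**Theorem 5.1.** *For all sufficiently large $m$, there are $v\in\mathcal V_m$, an integer $n\ge cm^3/\log^2m$ and $n$-close priors $\pi^+,\pi^-$ such that $v\ge3/4$ on the support of $\pi^+$ and $v\le1/4$ on the support of $\pi^-$.*

The proof is in Appendix B. A reward reveals one coordinate of a hidden string $y\in\{\pm1\}^d$ and one coordinate of a second string. The second string is either a random encoding of $y$ or its negation. Deciding which takes order $d$ rewards. Yet a polynomial of degree $O((d\log^2d)^{1/3})$, bounded on all distributions, decides it.

### 5.2 Minimax regret

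**Lemma 5.2.** *Let $\pi^\pm$ be $n$-close. Suppose every value of $v$ under $\pi^+$ exceeds every value under $\pi^-$ by at least $\delta$. Then every policy has regret at least $\frac\delta4\min\{T,\lfloor kn/8\rfloor\}$ on some instance.*

*Proof.* Put $T'=\min\{T,\lfloor kn/8\rfloor\}$. Under $\mathbb E_0$, draw all arms independently from $\pi^-$. Choose $a$ with $\mathbb E_0N_{a,T'}\le T'/k$. Under $\mathbb E_1$, draw arm $a$ from $\pi^+$ instead.

Let $Y=N_{a,T'}$ if $N_{a,T'}\le n$, and $Y=T'$ otherwise. Then $Y\in[0,T']$ depends on arm $a$ only through its first $n$ rewards. Hence
$$\mathbb E_1N_{a,T'}\le\mathbb E_0Y+\frac{T'}8\le\frac{T'}k+T'\frac{T'}{kn}+\frac{T'}8\le\frac{3T'}4.$$
Under $\mathbb E_1$, each play of another arm costs at least $\delta$. $\square$

**Theorem 5.3.** *For all $m,k,T\ge2$, up to universal constants,*
$$\mathfrak R_T^*(\mathcal V_m)\asymp\min\Big\{T,\ m\sqrt{kT}+\frac{km^3}{\log^2m}\Big\}.$$
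*Moreover,*
$$c\gamma\min\Big\{T,\sqrt{kT}+\frac{km^2}{\log m}\Big\}\le\mathfrak R_T^*(\mathcal W_{m,\gamma})\le C\gamma\min\{T,\sqrt{kT}+km^2\}.$$

*Proof.* The upper bounds follow from Theorems 4.1 and 4.2, since gaps are at most $1$ and $\gamma$ respectively. For the lower bounds, take $\gamma=1$ and treat each summand separately.

*The square-root terms.* Let $n=\max\{m^2,\lceil8T/k\rceil\}$ and $\eta=1/(12\sqrt n)$. By Pinsker's inequality, the Bernoulli laws with means $1/2$ and $1/2+\eta$ are $n$-close. Use the function of Example 1 with the largest odd order not exceeding $m$. Its values on these laws differ by at least $m\eta/3$. Lemma 5.2 gives regret at least $c\min\{T,m\sqrt{kT}\}$.

The case $m=1$ of this argument concerns the mean, which lies in every $\mathcal W_{m,1}$. It gives $c\min\{T,\sqrt{kT}\}$. Since $\min\{T,k\}\le\sqrt{kT}$, both lower bounds are proved for bounded $m$. Now let $m$ be large.

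*The cubic term.* Apply Lemma 5.2 to Theorem 5.1.

*The quadratic term.* We reduce from support size estimation. Let $M=\lfloor m/2\rfloor$, $d=\lfloor M^2/140\rfloor$, and
$$K(u)=\Big(\frac{1-\mathrm{Ch}_M(1-2u)}{2M^2u}\Big)^2,\qquad L(u)=\int_0^uK.$$
We have $K(\sin^2\theta)=(\sin M\theta/(M\sin\theta))^4$. Thus $0\le K(u)\le\min\{1,(M^2u)^{-2}\}$ on $[0,1]$, and $K\ge1/7$ on $[0,M^{-2}]$. It follows that
$$L(1)\ge\frac1{7M^2},\qquad L(1)-L(1/d)\le\frac d{M^4}\le\frac{L(1)}{20}.$$

Split $[0,1]$ into $d$ intervals with probabilities $p_i$, and set $v(P)=\sum_iL(p_i)$. Then $v\in\mathcal W_{m,1}$. Consider distributions on the midpoints whose nonzero masses are at least $1/d$. If the support size is $S$, then $S-d/20\le v/L(1)\le S$. For $l=1,\dots,9$, the classes $\{S\le ld/10\}$ and $\{S\ge(l+1)d/10\}$ are therefore separated in value by $L(1)d/20\ge c$.

Suppose none of these nine pairs carries $n$-close priors. By the minimax theorem, each pair has an $n$-sample test whose acceptance probabilities on the two classes are separated by $1/8$. A constant number of repetitions then estimates $S$ within $d/10$ with probability $0.9$. Tool 6 forces $n\ge cd/\log d$. Thus some pair carries $n$-close priors with $n\ge cm^2/\log m$, and Lemma 5.2 applies. $\square$

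## 6 Conclusion and future work

Unbiasedness and a bounded range suffice for modular bandit learning. The worst-case price is a factor $m$ in the $\sqrt{kT}$ term and an additive cost of order $m^3/\log^2m$ per arm. Neither can be improved.

For $\mathcal W_{m,\gamma}$, a factor $\log m$ remains between our bounds. Our hard function is designed for the purpose, and we have not considered the cost of computing $U_n$. It would be useful to find the corresponding rates for criteria with more structure.

## Appendix A: Proof of Theorems 4.1 and 4.2

Write $\|w\|=\sup_{P\in\mathcal D}|w(P)|$.

### A.1 Derivatives

**Lemma A.1.** *Let $w$ have order at most $m$, with $\|w\|\le1$.*

*(a) The first two derivatives of $t\mapsto w((1-t)P+tQ)$ on $[0,1]$ are bounded by $2m^2$ and $4m^4$. Also, $|w(P)-w(Q)|\le4m^2\,\mathrm{TV}(P,Q)$.*

*(b) Let $P=\sum_ip_i\delta_{x_i}$ be a finite mixture, and let $\nabla_i$ be the derivative of $w((1-t)P+t\delta_{x_i})$ at $t=0$. Then $\sum_ip_i\nabla_i=0$ and $\sum_ip_i\nabla_i^2\le m^2$.*

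*Proof.* (a) The derivative bounds follow from Markov's inequality (Tool 1). With $t=\mathrm{TV}(P,Q)$, write $P=(1-t)R+tP'$ and $Q=(1-t)R+tQ'$. Both $w(P)$ and $w(Q)$ are within $2m^2t$ of $w(R)$.

(b) The identity follows from linearity of the derivative. Suppose $\sigma^2=\sum_ip_i\nabla_i^2>0$. Then
$$P_\theta=\sum_ip_i\big(\cos\theta+\sigma^{-1}\nabla_i\sin\theta\big)^2\delta_{x_i}$$
is a probability distribution for every $\theta$. The function $w(P_\theta)$ is a trigonometric polynomial of degree at most $2m$, with derivative $2\sigma$ at zero. Bernstein's inequality gives $\sigma\le m$. $\square$

### A.2 Size of the U-statistic

**Lemma A.2.** *Let $v$ have order at most $m$, and let $n\ge m$. There is $w_n$ of order at most $m$ such that $U_n=w_n(\hat P_n)$ and*
$$\|w_n\|\le\Lambda_n\|v\|,\qquad\Lambda_n=\prod_{l=1}^{m-1}\frac{\sqrt n+\sqrt l}{\sqrt n-\sqrt l}.$$
*If $n\ge4m$, then $\Lambda_n\le\exp(2\sqrt{m^3/n})$.*

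*Proof.* For $\theta>0$, draw $Y_1$ from $P$, and draw $Y_{l+1}$ from
$$\frac{\theta P+\delta_{Y_1}+\dots+\delta_{Y_l}}{\theta+l}.\tag{2}$$
Expanding the numerators gives
$$R_P(\theta):=\mathbb Eh(Y_1,\dots,Y_m)=\frac{A_P(\theta)}{\prod_{l=1}^{m-1}(\theta+l)}.$$
Here $A_P$ is a polynomial of degree at most $m-1$, whose coefficients are functions of $P$ of order at most $m$. By Tool 2, $R_P(\theta)$ is an average of values of $v$. So $|R_P(\theta)|\le\|v\|$ for $\theta>0$.

Define $w_n(P)=R_P(-n)$. At $\theta=-n$ and $P=\hat P_n$, rule (2) samples the data without replacement. Hence $w_n(\hat P_n)=U_n$.

The rational function
$$f(z)=R_P(z^2)\prod_{l=1}^{m-1}\frac{z-\mathrm i\sqrt l}{z+\mathrm i\sqrt l}=\frac{A_P(z^2)}{\prod_{l=1}^{m-1}(z+\mathrm i\sqrt l)^2}$$
has no pole in the closed upper half-plane or at infinity. On the real line, $|f|\le\|v\|$. The maximum principle gives $|f(\mathrm i\sqrt n)|\le\|v\|$, which is the bound on $w_n$.

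For the last claim, use $\log\frac{1+x}{1-x}\le3x$ on $[0,\frac12]$ and $\sum_{l<m}\sqrt l\le\frac23m^{3/2}$. $\square$

**Remark A.3.** By Lemma A.1(a), the differences of $U_n$ are at most $4m^2\Lambda_m\|v\|/n$ for all $n\ge m$. So every $v\in\mathcal V_m$ is well-behaved. The coefficient of $\theta^{m-1}$ in $A_P$ is $v(P)$, so $\|w_n-v\|\to0$. For $v\in\mathcal W_{m,\gamma}$, applying Lemma A.1(a) to $w_n-v$ bounds the differences by $(\gamma+o(1))/n$.

### A.3 Accuracy of the estimates

**Lemma A.4.** *For $v\in\mathcal V_m$, $n\ge4m$ and $0<\varepsilon\le1$,*
$$\Pr(|U_n-v(P)|\ge\varepsilon)\le2\exp(-\nu(n)\varepsilon^2).$$

*Proof.* Put $\xi=\sqrt{m^3/n}$ and $\Lambda=e^{2\xi}$. Then $\|w_N\|\le\Lambda$ for all $N\ge n$. We bound the increments of the reverse martingale $(U_N)$ of Tool 3.

Condition on $\mathcal F_{N+1}$. Let $Q=\hat P_{N+1}$ have sample points $x_1,\dots,x_{N+1}$, and let $Q^{-i}$ be the empirical distribution with $x_i$ deleted. Then $U_N$ is distributed as $w_N(Q^{-i})$ for uniform $i$, and has mean $U_{N+1}$.

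The point $Q$ lies at parameter $1/(N+1)$ on the segment from $Q^{-i}$ to $\delta_{x_i}$. Let $\nabla_i$ be the derivatives of $w_N$ at $Q$. Lemma A.1(a) and Taylor's formula give
$$|w_N(Q^{-i})-w_N(Q)|\le\frac{2m^2\Lambda}N,\qquad\Big|w_N(Q^{-i})-w_N(Q)+\frac{\nabla_i}N\Big|\le\frac{2m^4\Lambda}{N^2}.\tag{3}$$
Thus $|U_N-U_{N+1}|\le4m^2\Lambda/n$. By Lemma A.1(b), the conditional variance of this increment is at most
$$\frac{2m^2\Lambda^2}{N^2}+\frac{8m^8\Lambda^2}{N^4}.$$
The sum over $N\ge n$ is at most
$$\frac{m^2}n\Lambda^2(4+16\xi^4)\le\frac{20m^2}ne^{8\xi}.$$
Apply Freedman's inequality to $U_{N'},U_{N'-1},\dots,U_n$ and let $N'\to\infty$. $\square$

Clipping cannot increase the error, and makes errors above $1$ impossible. The function $\nu$ is increasing, $\nu(2n)\ge2\nu(n)$, and $n_0\ge48m^2$. So the estimators of Theorem 4.1 meet the requirements of Algorithm 1.

**Lemma A.5.** *For $v\in\mathcal W_{m,1}$ and $n\ge1$, we have $|\mathbb Ev(\hat P_n)-v(P)|\le m^2/n$.*

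*Proof.* Along a segment, the first derivative of $v$ is bounded by $1$. By Tool 1, the second is bounded by $2m^2$. Expand $v$ as in (3) and average over $i$. The linear terms cancel, leaving
$$|\mathbb Ev(\hat P_N)-\mathbb Ev(\hat P_{N+1})|\le m^2/(N+1)^2.$$
Sum over $N\ge n$. Since the kernel is bounded, $\mathbb Ev(\hat P_N)\to v(P)$. $\square$

With McDiarmid's inequality, this gives (1) for the estimators of Theorem 4.2.

### A.4 Plays of suboptimal arms

Assume (1) and that all gaps are at most $1$. For $\Delta_a>0$, put
$$x_a=64\Delta_a^{-2}\log(e+H\Delta_a^2).$$
Let $r_a$ be the least $r$ with $2^r\ge x_a$ and $\beta_r\le\Delta_a/16$.

The index of $\star$ never falls below $v(\phi_\star)-Z$, where $Z=\sup_r(v(\phi_\star)-e_{\star,r}-\beta_r-b_r)_+$. By (1) and comparison with an integral,
$$\Pr(Z>\varepsilon)\le\frac2H\sum_{r\ge0}2^re^{-2^r\varepsilon^2}\le\frac4{H\varepsilon^2}.$$
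In particular, $\mathbb EZ\le4/\sqrt H$.

Let $\rho_a$ be the first $r$ with $e_{a,r}+\beta_r+b_r<v(\phi_a)+\Delta_a/2$. If $Z\le\Delta_a/2$, then $N_{a,T}\le n_{\rho_a}$.

For $r\ge r_a$, we have $b_r\le\Delta_a/8$. So $\rho_a>r$ implies $e_{a,r}-v(\phi_a)\ge\beta_r+\Delta_a/4$, which has probability at most $2\exp(-2^{r-r_a})$. Since $n_{r+1}\le2n_r$, it follows that $\mathbb En_{\rho_a}\le Cn_{r_a}$. Therefore
$$\mathfrak R_T\le\sum_{a:\Delta_a>0}\Big(C\Delta_an_{r_a}+\frac{16T}{H\Delta_a}\Big).\tag{4}$$

Alternatively, the arms with $\Delta_a\le\max\{H^{-1/2},2Z\}$ together cost at most $T(H^{-1/2}+2Z)$. This gives
$$\mathfrak R_T\le\frac{9T}{\sqrt H}+C\sum_{a:\Delta_a>H^{-1/2}}\Delta_an_{r_a}.\tag{5}$$
Every arm in the last sum satisfies $\Delta_ax_a\le C\sqrt H$.

### A.5 Final regret bounds

*Theorem 4.1.* We first show that, for $x=2^r$,
$$n_r\le C\Big(m^2x+\frac{m^3}{\log^2(2+m/x)}\Big).\tag{6}$$
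Put $y=2+m/x$, and take $n\ge B(m^2x+m^3/\log^2y)$ with $B\ge256$. Then
$$\frac{\nu(n)}x\ge\frac B{48\sqrt y}\Big(1+\frac{y-2}{\log^2y}\Big).$$
For a large universal $B$, the right side is at least $1$ for all $y\ge2$. This proves (6).

Here $x=2^{r_a}\le2x_a$. The first claim follows from (4) and (6) with $H=T$.

The second claim is trivial if $T\le km^2$. Otherwise $H=T/(km^2)$, and we have
$$\frac{\Delta_am^3}{\log^2(2+m/x)}\le C\Big(m^2\sqrt H+\frac{m^3}{\log^2m}\Big).$$
This is immediate if $H\ge m^2$ or $x\le\sqrt m$. In the remaining case, $\sqrt m<128\Delta_a^{-2}\log(e+m^2)$, so $\Delta_a\le C/\log^2m$ and it holds again. Substitute into (5), and use $T/\sqrt H=km^2\sqrt H=m\sqrt{kT}$.

*Theorem 4.2.* Take $\gamma=1$. The case $T\le k$ is trivial. Otherwise, $n_{r_a}\le C(x_a+m^2/\Delta_a)$, and (5) with $H=T/k$ gives the claim. $\square$

## Appendix B: Proof of Theorem 5.1

### B.1 A cutoff polynomial

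**Lemma B.1.** *For $0<u_0\le1$, there is a polynomial $\psi$ of degree at most $3/\sqrt{u_0}$ with $\psi(u_0)=1$ and $0\le\psi(u)\le2/(1+u/u_0)$ on $[0,1]$.*

*Proof.* Let $M=\lceil u_0^{-1/2}\rceil$ and $\kappa=\sin^2(\pi/(4M))/u_0\le1$. Put
$$J(u)=\frac{\mathrm{Ch}_M(1-2\kappa u)}{\mathrm{Ch}_M(1+2\kappa u_0)}.$$
Then $|J|\le1$ on $[0,1]$, $J(u_0)=0$ and $J(-u_0)=1$. Thus $\psi=2(1-J^2)/(1+u/u_0)$ is a polynomial of degree $2M-1$ with the required properties. $\square$

### B.2 A bounded feature map

Let $\Sigma_d$ be the set of distributions on $[d]\times\{\pm1\}$, where $[d]=\{1,\dots,d\}$. For $y\in\{\pm1\}^d$, let $p_y$ be uniform on the pairs $(i,y_i)$. Given $j$, define the unit vector
$$\hat y=\binom dj^{-1/2}\Big(\prod_{i\in I}y_i\Big)_{I\subset[d],\,|I|=j}.$$

**Lemma B.2.** *If $j\ge1$ and $d\ge18^3j^4$, there is a polynomial map $\Phi_{d,j}$ of degree at most $6(dj^2)^{1/3}$ such that $\|\Phi_{d,j}(p)\|_2\le1$ on $\Sigma_d$ and $\Phi_{d,j}(p_y)=\hat y/4$ for every $y$.*

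*Proof.* Let $s=\lceil(dj^2)^{1/3}\rceil$. Then $s\ge j^2$ and $j+s\le3(dj^2)^{1/3}$, so $(j+s)^2/(2d)\le1/4$. Take $\psi$ from Lemma B.1 with $u_0=(j+s)/d$.

Write $q_i=p_{i,+}+p_{i,-}$ and $q(S)=\sum_{i\in S}q_i$. For $|I|=j$, define
$$F_I(p)=\prod_{i\in I}(p_{i,+}-p_{i,-})\cdot s!\sum_{\substack{S\subset[d]\setminus I\\|S|=s}}\psi\big(q(I\cup S)\big)^j\prod_{i\in S}q_i .$$
The degree is at most $j+s+3j\sqrt{d/s}\le6(dj^2)^{1/3}$. Put $\alpha_0=(d^jj!)^{-1/2}$.

*Value at $p_y$.* Every argument of $\psi$ equals $u_0$. Hence $F(p_y)=\alpha\hat y$, where
$$\alpha=\alpha_0\prod_{l=0}^{j-1}\Big(1-\frac ld\Big)^{1/2}\ \prod_{l=j}^{j+s-1}\Big(1-\frac ld\Big)\ge\frac34\alpha_0 .$$

*Bound at a general $p$.* Let $\tau$ have the Gamma$(j,1)$ law, and put $\lambda=\tau/u_0$. On $[0,1]$,
$$\psi(u)^j\le2^j(1+u/u_0)^{-j}=2^j\,\mathbb Ee^{-\lambda u}.$$
Set $a_i=q_ie^{-\lambda q_i}$ and $W=1-\sum_ia_i\in[0,1]$. Since $s!\sum_S\prod_{i\in S}a_i\le(1-W)^s$,
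$$|F_I(p)|\le2^j\,\mathbb E\Big[e^{-sW}\prod_{i\in I}a_i\Big].$$

The inequality $ue^{-2u}\le1-e^{-u}$ for $u\ge0$ gives $\sum_ia_i^2\le W/\lambda$. Consequently,
$$\sum_{|I|=j}\prod_{i\in I}a_i^2\le\frac{(W/\lambda)^j}{j!}.$$
We also have $W^{j/2}e^{-sW}\le(j/(2es))^{j/2}$ and $\mathbb E\tau^{-j/2}=\Gamma(j/2)/\Gamma(j)$. Minkowski's inequality yields
$$\|F(p)\|_2\le\frac{(u_0/s)^{j/2}}{\sqrt{j!}}\cdot\Big[2^j\Big(\frac j{2e}\Big)^{j/2}\frac{\Gamma(j/2)}{\Gamma(j)}\Big].$$

The first factor equals $\alpha_0(1+j/s)^{j/2}\le e^{1/2}\alpha_0$. Stirling's bounds
$$1\le\frac{\Gamma(x)}{\sqrt{2\pi/x}\,(x/e)^x}\le e^{1/(12x)}$$
show that the bracket is at most $\sqrt2e^{1/6}$. Thus $\|F(p)\|_2\le3\alpha_0\le4\alpha$. Take $\Phi_{d,j}=F/(4\alpha)$. $\square$

### B.3 The safety value function

By the Weierstrass theorem, fix a polynomial $g:[-1,1]\to[0,1]$ with $g\ge3/4$ on $[1/128,1]$ and $g\le1/4$ on $[-1,-1/128]$. Set
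$$d=\Big\lfloor\frac{c_1m^3}{\log^2m}\Big\rfloor,\qquad j=\lceil2\log_2d\rceil,\qquad D=\lceil20d\log m\rceil.$$
For large $m$, Lemma B.2 provides $\Phi=\Phi_{d,j}$ and $\Psi=\Phi_{D,1}$. Their degrees are at most $Cc_1^{1/3}m$ and $o(m)$. Fix a small universal $c_1$, so that $\deg g\cdot(\deg\Phi+\deg\Psi)\le m$ for large $m$.

Let $G$ be a $D\times\binom dj$ matrix of independent $N(0,1/D)$ entries. We claim that, with probability $1-o(1)$ as $m\to\infty$,
$$\sup_{p\in\Sigma_d}\|G\Phi(p)\|_2\le4,\qquad\min_y\|G\hat y\|_1\ge\frac{\sqrt D}2.\tag{7}$$

By the volume bound, $\Sigma_d$ has a net of TV radius $1/(8m^2)$ with at most $(9m^2)^{2d}$ points. By Tool 5, $\|G\Phi\|_2\le2$ on the net except with probability $(9m^2)^{2d}e^{-D/2}=o(1)$. Apply Lemma A.1(a) to each one-dimensional projection of $G\Phi$. It shows that the supremum in (7) is at most $2$ plus half of itself, proving the first inequality.

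For each $y$, the variable $\|G\hat y\|_1/\sqrt D$ is an average of $D$ independent absolute standard Gaussians. Its mean is $\sqrt{2/\pi}$. By Tool 5, the second inequality fails with probability at most $2^de^{-D/25}=o(1)$.

Split $[0,1]$ into $4dD$ intervals labelled by $([d]\times\{\pm1\})\times([D]\times\{\pm1\})$. Each $P\in\mathcal D$ induces marginals $p\in\Sigma_d$ and $p'\in\Sigma_D$, both linear in $P$. Define
$$v(P)=g\Big(\tfrac14\big\langle G\Phi(p),\Psi(p')\big\rangle\Big).$$
Under (7), $v\in\mathcal V_m$.

Let $z(y)=\operatorname{sign}(G\hat y)\in\{\pm1\}^D$. Let $P_y^\pm$ put the law $p_y\otimes p_{\pm z(y)}$ on the interval midpoints. At $P_y^\pm$, the argument of $g$ is $\pm\|G\hat y\|_1/(64\sqrt D)$. By (7), $v(P_y^+)\ge3/4$ and $v(P_y^-)\le1/4$. Let $\pi^\pm$ be the law of $P_y^\pm$ for uniform $y$.

### B.4 The two priors are close

Take $n=\lfloor d/512\rfloor$. A reward has the form $(i,y_i,l,\pm z_l(y))$, with uniform indices $i,l$ independent of $y$. Let $\omega$ record the first three entries of all $n$ rewards. Its law depends neither on the sign nor on $G$.

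Let $A$ and $B$ be the sets of observed indices $i$ and $l$. Given $\omega$, the coordinates of $y$ outside $A$ are independent and uniform. Let $\chi^2_\omega$ be the chi-square divergence of the conditional law of $z_B(y)$ from the uniform law on $\{\pm1\}^B$. The uniform law is invariant under negation, and $\mathrm{TV}\le\frac12\sqrt{\chi^2}$. So the two $n$-sample laws are within $\mathbb E_\omega\sqrt{\chi^2_\omega}$ of each other.

Let $y,y'$ be independent draws given $\omega$. Then
$$1+\chi^2_\omega=2^{|B|}\Pr\big(z_B(y)=z_B(y')\mid\omega,G\big).$$
Put $\varrho=\langle\hat y,\hat y'\rangle$. The rows of $G$ are independent, so Sheppard's formula (Tool 5) gives
$$1+\mathbb E_G\chi^2_\omega=\mathbb E_{y,y'}\Big(1+\frac2\pi\arcsin\varrho\Big)^{|B|}\le\mathbb E_{y,y'}(1+|\varrho|)^n.\tag{8}$$

Put $x_i=y_iy_i'$. Outside $A$, these are independent uniform signs, and $|A|\le d/16$. Hoeffding's inequality gives
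$$\Pr\Big(\Big|\sum_ix_i\Big|>\frac d8\Big)\le2e^{-d/512}\le2e^{-n}.$$

Suppose that $|\sum_ix_i|\le d/8$. The number $\binom dj\varrho$ is the coefficient of $\zeta^j$ in $\prod_i(1+x_i\zeta)$. Since $|1+w|\le\exp(\operatorname{Re}w+|w|^2/2)$, this product is at most $\exp(j+32j^2/d)$ in modulus on $|\zeta|=8j/d$. Cauchy's estimate and $\binom dj\ge(d/j)^j$ give, for large $m$,
$$|\varrho|\le\big(e^{1+32j/d}/8\big)^j\le2^{-j}\le d^{-2}.$$

By (8), uniformly in $\omega$,
$$\mathbb E_G\chi^2_\omega\le e^{n/d^2}-1+2(2/e)^n=o(1).$$
The distance between the two $n$-sample laws therefore has expectation $o(1)$ over $G$. Hence some fixed $G$ satisfies (7) and makes the priors $n$-close. $\square$

## Appendix C: Tools

1. **Markov and Bernstein.** A polynomial of degree at most $m$ bounded by $1$ on $[0,1]$ has derivative bounded by $2m^2$ there. A trigonometric polynomial of degree at most $m$ bounded by $1$ has derivative bounded by $m$.

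2. **Pólya sequences** (Blackwell and MacQueen, 1973). For $\theta>0$, the sequence (2) is conditionally i.i.d. given a random distribution.

3. **U-statistics** (Berk, 1966). The sequence $(U_N)_{N\ge m}$ is a reverse martingale for $\mathcal F_N=\sigma(\hat P_N,X_{N+1},X_{N+2},\dots)$, and converges almost surely to $v(P)$.

4. **Freedman and McDiarmid.** Suppose a martingale has increments bounded by $b$ and conditional variances summing to at most $V$. Its total change is at least $\varepsilon$ in absolute value with probability at most $2\exp(-\varepsilon^2/(2V+2b\varepsilon))$ (Freedman, 1975). A function of $n$ independent variables with differences at most $1/n$ deviates from its mean by $\varepsilon$ or more with probability at most $2e^{-2n\varepsilon^2}$.

5. **Gaussian facts.** An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/(2L^2)}$. Two jointly Gaussian standard variables with correlation $\varrho$ have equal signs with probability $\frac12+\frac1\pi\arcsin\varrho$ (Sheppard's formula).

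6. **Support size** (Valiant and Valiant, 2011; Wu and Yang, 2019). Over distributions whose nonzero masses are at least $1/d$, estimating the support size within $d/4$ with probability $0.9$ requires $\Omega(d/\log d)$ samples. The alphabet may be taken to be $[d]$, by relabelling the observed symbols with a uniformly random injection.
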